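\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ineq}{\preccurlyeq}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Fml}{\mathit{Fml}}
\newcommand{\val}[2]{\lVert #1\rVert_{#2}}
\newcommand{\std}[1]{\lVert #1\rVert^{\mathrm{st}}_{\Sigma}}
\newcommand{\prv}[1]{\lvert #1\rvert_{\Sigma}}
\newcommand{\Luk}{\L ukasiewicz}

\begin{document}

\title{Limits of standard completeness\\ for general attribute implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The logic of general attribute implications, a fragment of Vychodil's fuzzy
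  inequational logic, is Pavelka-style complete with two binary deduction rules.
  We ask whether such a result is possible for standard models, in which
  attributes are composed by a t-norm compatible with the residuum of a given
  continuous t-norm. For two or more attributes, we prove that a complete
  deductive system whose rules have a bounded number of premises exists if and
  only if the given t-norm is the minimum. For the \Luk\ t-norm, we further prove
  that the degrees of standard entailment from finite rational theories over two
  attributes are exactly the algebraic numbers in $[0,1]$ and that, when the
  number of attributes is unrestricted, deciding standard entailment to a given
  rational degree is complete for the universal theory of the reals.
\end{abstract}

\section{Introduction}
In this paper, we study how far one can strengthen the completeness theorem for
general attribute implications, which Vychodil~\cite{Vy:FIL} obtained as an
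application of his fuzzy inequational logic. The formulas are if-then rules such
as $p^2q \ineq q^3$. They are interpreted in algebras with fuzzy orders, and the
structure $\LL$ of truth degrees does not determine the composition of
attributes. It only requires the composition to be compatible with the order. For
every $\LL$, the degrees of entailment are captured by two binary rules of
Armstrong type.

The usual strengthening of a completeness theorem in fuzzy logic is
\emph{standard completeness}, i.e., completeness with respect to models on the
real unit interval. The concrete models given in~\cite[Section~5]{Vy:FIL} suggest
what it should mean here: their universe is the set of degrees and their order is
the residuum. We take $\LL$ given by a continuous t-norm and call a model
\emph{standard} if it is of this form and its composition is a t-norm. For the
\Luk\ structure, the compatible compositions are exactly the associative copulas.
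Standard entailment then describes what follows from partially true rules when
all we know about the conjunction is that it is such a copula.

Our main result says that this strengthening is impossible even if the rules are
replaced. Unless $\LL$ is the G\"odel structure, there is for each $k$ a finite
theory over two attributes on which \emph{every} sound deductive system with at
most $k$ premises per rule is incomplete (Theorem~\ref{th:arity}). The systems
may have infinitely many rules and need not be computable. The G\"odel structure
is a true exception, and so is a single attribute over the \Luk\ structure. Two
more results measure the distance between the two semantics in the \Luk\ case.
The calculus of~\cite{Vy:FIL} gives rational degrees for finite rational
theories, whereas the standard degrees are exactly the algebraic numbers in
$[0,1]$, already for two attributes (Theorem~\ref{th:alg}). With an unrestricted
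number of attributes, standard entailment is $\forall\mathbb{R}$-complete
(Theorem~\ref{th:complexity}).

The closest earlier work besides~\cite{Vy:FIL} is~\cite{Vy:MFD}, which treats the
same formulas without graded theories and observes that their logic does not
admit linear completions of theories. That is a statement about one calculus,
while ours is about all calculi of bounded arity. Other logics of graded if-then
rules~\cite{BeVy,Vy:RFAL} fix the interpretation of the connectives and have
complete Armstrong-like systems. If the composition is fixed to be the \Luk\
conjunction, we get a fragment of Rational Pavelka Logic, where finite theories
have rational provability degrees~\cite[Section~3.3]{Haj}. The tautologies of all
continuous t-norms form a coNP-complete set~\cite{BHMV}. The complexity of the
universal theory of the reals is known to be reached by logics which have both
the \Luk\ and the product connectives~\cite{MaMo}; our formulas have a single
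conjunction and no nested implication. The notion of a $k$-ary axiomatization,
and the idea of refuting one by a family of structures which $k$ premises cannot
all exclude, come from database theory~\cite{CFP}. The relationship between the
Lipschitz property and convex generators is classical~\cite{ScSk,KMP}, and our
hardness proof starts from the theorem of Mn\"ev~\cite{Mnev,Shor}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:sem} defines the
standard semantics and gives the construction on which all three results rest.
Section~\ref{sec:arity} deals with deductive systems and Section~\ref{sec:deg}
with degrees and complexity.

\section{Preliminaries}\label{sec:prelim}
We collect here the facts on t-norms and on the logic of~\cite{Vy:FIL} which are
used later. We write $x^+$ for $\max(x,0)$.

\subsection{Continuous T-norms}
Throughout, $\LL$ is the residuated lattice on $L=[0,1]$ given by a continuous
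t-norm $\otimes$ and its residuum $\rightarrow$. We use the representation
theorem for continuous t-norms~\cite{KMP}. Each non-idempotent element lies in
the interior of a unique \emph{component}, which is an interval $[e,f]$ with
idempotent endpoints on which
\begin{align*}
  a \otimes b = g^{-1}\bigl(\min(g(a)+g(b),\,g(e))\bigr)
\end{align*}
for a continuous strictly decreasing \emph{generator} $g\colon[e,f]\to[0,\infty]$
with $g(f)=0$. Unless $a$ and $b$ lie in the interior of the same component,
$a\otimes b=\min(a,b)$. Conversely, placing copies of continuous t-norms on
non-overlapping intervals and using the minimum elsewhere gives a continuous
t-norm, called their \emph{ordinal sum}.

Whenever $\otimes\ne\min$, we fix one component $[e,f]$ and its generator $g$,
scaled so that $\Lambda=g(e)$ is $1$ or $\infty$. We put $\eta(0)=1$ and
$\eta(v)=g^{-1}(v)$ for real $v$ with $0<v\le\Lambda$. The map $\eta$ is strictly
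decreasing and
\begin{align}
  \eta(v)\rightarrow\eta(v') = \eta\bigl((v'-v)^+\bigr). \label{eqn:res}
\end{align}
For the \Luk\ t-norm, $\Lambda=1$ and $\eta(v)=1-v$. For the product t-norm, we
take $\Lambda=\infty$ and $\eta(v)=2^{-v}$.

\subsection{General Attribute Implications}
Let $Y$ be a finite non-empty set of \emph{attributes}. Terms are built from
attributes and the constant $\top$ by a binary composition. In all our structures
the composition is commutative and associative with unit $\top$, so we write
terms as monomials and say that one term \emph{divides} another in the usual
sense. We denote by $r$ the product of all attributes and call a term \emph{full}
if $r$ divides it.

A \emph{formula} is an expression $t\ineq t'$, and $\Fml$ is the set of all
formulas. A \emph{theory} is a map $\Sigma\colon\Fml\to L$. It is \emph{finite}
if it is non-zero on finitely many formulas, and \emph{rational} if its values
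are rational. In an algebra $\M$ with $\LL$-order, $t\ineq t'$ is true to the
degree $\val{t\ineq t'}{\M}=t^{\M}\ineq^{\M}t'^{\M}$. We call $\M$ a \emph{model}
of $\Sigma$ if $\Sigma(\varphi)\le\val{\varphi}{\M}$ for all $\varphi$.

A \emph{deductive system} consists of a map $\mathit{Ax}\colon\Fml\to L$ and a
set of rules. An $n$-ary rule is a pair of a partial map
$R_1\colon\Fml^n\to\Fml$ and a map $R_2\colon L^n\to L$ which preserves non-empty
suprema in each argument and is therefore monotone. It infers
$\langle R_1(\varphi_1,\ldots,\varphi_n),R_2(a_1,\ldots,a_n)\rangle$ from
$\langle\varphi_1,a_1\rangle,\ldots,\langle\varphi_n,a_n\rangle$. A \emph{proof}
from $\Sigma$ is a finite sequence of pairs, each of which has the form
$\langle\varphi,\Sigma(\varphi)\rangle$ or
$\langle\varphi,\mathit{Ax}(\varphi)\rangle$ or is inferred from earlier pairs.
The \emph{provability degree} $\prv{\varphi}$ is the supremum of all $a$ such
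that $\langle\varphi,a\rangle$ has a proof. The provability degrees form the
least theory which contains $\Sigma$ and $\mathit{Ax}$ and is closed under the
rules, see~\cite{Pav} and~\cite[Section~9.2]{Haj}. We call a system
\emph{$k$-ary} if each of its rules has at most $k$ premises.

We denote by $\mathcal{D}$ the binary system of~\cite[Section~5]{Vy:FIL}. Its
axioms, all of degree $1$, are $t\ineq t$, $t\ineq\top$, and the inequalities
expressing the laws of commutative monoids. Its rules are
\begin{align*}
  \mathrm{Tra}\colon\
  &\frac{\langle t\ineq t',a\rangle,\ \langle t'\ineq t'',b\rangle}
        {\langle t\ineq t'',a\otimes b\rangle},
  &\mathrm{Com}\colon\
  &\frac{\langle t\ineq t',a\rangle,\ \langle s\ineq s',b\rangle}
        {\langle ts\ineq t's',a\otimes b\rangle}.
\end{align*}

\section{Standard Semantics of Attribute Implications}\label{sec:sem}
In Subsection~\ref{ssec:concave}, we define standard structures and describe them
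by concave functions. In Subsection~\ref{ssec:tests}, we use concavity to make a
theory compare ratios.

\subsection{Standard Structures and Concave Functions}\label{ssec:concave}

\begin{definition}
  A \emph{standard structure} $\M$ has the universe $[0,1]$, the $\LL$-order
  $\rightarrow$, arbitrary values $p^{\M}$ of attributes, $\top^{\M}=1$, and a
  t-norm $\circ$ as its composition, subject to the compatibility condition
  \begin{align}
    (a\rightarrow b)\otimes(a'\rightarrow b')
    \le (a\circ a')\rightarrow(b\circ b'). \label{eqn:comp}
  \end{align}
  The \emph{degree of standard entailment} $\std{\varphi}$ is the infimum of
  $\val{\varphi}{\M}$ over all standard models $\M$ of $\Sigma$. A deductive
  system is \emph{standard sound} if $\prv{\varphi}\le\std{\varphi}$ for all
  $\varphi$ and all finite $\Sigma$. It is \emph{standard complete} if equality
  holds in all these cases.
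\end{definition}

For a t-norm $\circ$, condition~\eqref{eqn:comp} is equivalent to
\begin{align}
  s\otimes(a\circ b)\le(s\otimes a)\circ b
  \quad\text{for all } s,a,b\in L. \label{eqn:comp2}
\end{align}
Indeed, \eqref{eqn:comp2} follows from \eqref{eqn:comp} and
$s\le a\rightarrow(s\otimes a)$. The converse follows by
applying~\eqref{eqn:comp2} in both arguments, with $s=a\rightarrow b$ and
$s=a'\rightarrow b'$. Taking $a=1$ in~\eqref{eqn:comp2}, we get
${\otimes}\le{\circ}\le\min$.

\begin{remark}
  (a) Standard structures are $\LL$-structures in the sense of~\cite{Vy:FIL}, so
  $\mathcal{D}$ is standard sound. In~\cite{Vy:FIL} the monoid laws are required
  only for values of terms. We require them on the whole interval, as they hold
  in the two examples given there, ${\circ}={\otimes}$ and ${\circ}=\min$.

  (b) For the \Luk\ t-norm, \eqref{eqn:comp2} says that $\circ$ is $1$-Lipschitz
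  in each argument. Such t-norms are exactly the associative
  copulas~\cite{ScSk,KMP}.
\end{remark}

For the rest of this section, let $\otimes\ne\min$. It is convenient to work
additively. A \emph{Lipschitz sum} is a continuous, monotone, commutative and
associative operation $\oplus$ on $[0,\Lambda]$ with unit $0$ such that
\begin{align}
  v'\oplus w\le(v\oplus w)+(v'-v)
  \quad\text{whenever } v\le v'<\infty. \label{eqn:lip}
\end{align}
In particular, $\max(v,w)\le v\oplus w\le v+w$.

\begin{lemma}\label{le:transport}
  {\rm(i)} If a t-norm $\circ$ satisfies~\eqref{eqn:comp2}, there is a Lipschitz
  sum $\oplus$ such that $a\mapsto g(\min(a,f))$ is a homomorphism from
  $\langle[e,1],\circ,1\rangle$ to $\langle[0,\Lambda],\oplus,0\rangle$.

  {\rm(ii)} If $\oplus$ is a Lipschitz sum, then the operation $\circ$ given by
  $g^{-1}(g(a)\oplus g(b))$ on $[e,f]^2$ and by the minimum elsewhere is a t-norm
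  satisfying~\eqref{eqn:comp2}.
\end{lemma}
\begin{proof}
  (i) Since ${\otimes}\le{\circ}\le\min$, the intervals $[e,f]$ and $[f,1]$ are
  closed under $\circ$, and $a\circ b=a$ for $a\le f\le b$. Hence
  $a\mapsto\min(a,f)$ is a homomorphism onto $\langle[e,f],\circ,f\rangle$. Let
  $\oplus$ be the image of $\circ$ under $g$. We obtain~\eqref{eqn:lip}
  from~\eqref{eqn:comp2} with $g(s)=v'-v$, $g(a)=v$, and $g(b)=w$. Continuity
  follows from~\eqref{eqn:lip} at finite arguments and from
  $v\oplus w\ge\max(v,w)$ at infinite ones.

  (ii) The operation is an ordinal sum. The left-hand side of~\eqref{eqn:comp2}
  is at most $\min(s\otimes a,b)$, so we may assume that $s\otimes a$ and $b$ lie
  in $(e,f)$. Then $s,a>e$, and neither side changes if $s$ and $a$ are replaced
  by $\min(s,f)$ and $\min(a,f)$. Now~\eqref{eqn:comp2} follows
  from~\eqref{eqn:lip} with $v=g(a)$, $v'=g(s)+g(a)$, and $w=g(b)$.
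\end{proof}

Up to reversal of the order, a Lipschitz sum is a continuous t-norm. It therefore
has components $[l,l']$ with increasing generators $G$, $G(l)=0$, and it is the
maximum elsewhere. For a component, put
$\psi(x)=G^{-1}\bigl(\min(x,G(l'))\bigr)$ for $0\le x<\infty$. Then $\psi$ is
continuous and non-decreasing, and
\begin{align}
  \psi(x+x')=\psi(x)\oplus\psi(x'). \label{eqn:psi}
\end{align}
The next lemma is a form of the classical description of Archimedean copulas.

\begin{lemma}\label{le:concave}
  {\rm(i)} For every component of a Lipschitz sum, $\psi$ is real-valued and
  concave.

  {\rm(ii)} An ordinal sum of finitely many bounded components with real-valued
  convex generators is a Lipschitz sum.
\end{lemma}
\begin{proof}
  (i) The function $\psi$ is finite near $0$ and subadditive, hence finite. For
  $x,h\ge0$, apply~\eqref{eqn:lip} to $v=\psi(x)$, $v'=\psi(x+h)$, and
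  $w=\psi(h)$. This gives $\psi(x+2h)-\psi(x+h)\le\psi(x+h)-\psi(x)$, and a
  continuous midpoint concave function is concave.

  (ii) If $G$ is convex, then $\psi$ is concave. For $v\le v'$ and $w$ in the
  component,
  \begin{align*}
    \psi(G(v')+G(w))-\psi(G(v)+G(w))\le\psi(G(v'))-\psi(G(v))=v'-v.
  \end{align*}
  Thus for each finite $w$, the continuous map $v\mapsto v\oplus w$ is piecewise
  $1$-Lipschitz, which yields~\eqref{eqn:lip}.
\end{proof}

A \emph{weighting} is a map $z\colon Y\to[0,1]$ whose values add up to $1$. We
extend it to terms by $z(\top)=0$ and $z(st)=z(s)+z(t)$. Thus $z(r)=1$, and
$z(t)\ge1$ for full $t$.

\begin{lemma}\label{le:repr}
  {\rm(i)} Let $\M$ be a standard structure with $r^{\M}>e$. Then
  $y(t)=g(\min(t^{\M},f))$ is defined and finite for every term $t$, and
  \begin{align}
    \val{t\ineq t'}{\M}\ge\eta(v) \quad\text{implies}\quad y(t')\le y(t)+v.
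    \label{eqn:diff}
  \end{align}
  Moreover, there are a weighting $z$ and a concave
  $\psi\colon[0,\infty)\to[0,\infty)$ such that $y(t)=\psi(z(t))$ for all full
  terms $t$.

  {\rm(ii)} Let $z$ be a weighting and let $\psi\colon[0,\infty)\to[0,\infty)$ be
  continuous, concave, non-decreasing and eventually constant, with $\psi(0)=0$
  and $\psi\le\Lambda$. Then there is a standard structure $\M(z,\psi)$ in which
  each $t\ineq t'$ is true to the degree
  $\eta\bigl((\psi(z(t'))-\psi(z(t)))^+\bigr)$.
\end{lemma}
\begin{proof}
  (i) Each attribute satisfies $p^{\M}\ge r^{\M}>e$. By Lemma~\ref{le:transport},
  $y(st)=y(s)\oplus y(t)$ for a Lipschitz sum $\oplus$, so all values of $y$ are
  finite. We get~\eqref{eqn:diff} by applying $a\mapsto g(\min(a,f))$ to
  $\eta(v)\otimes t^{\M}\le t'^{\M}$.

  Every full term is divisible by $r$ and divides a power of $r$. If $y(r)$ is
  idempotent, $y$ is therefore constant on full terms and we take a constant
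  $\psi$. Otherwise, $l<y(r)<l'$ for a component $[l,l']$ of $\oplus$ with
  generator $G$. Put $z(p)=G(\max(l,y(p)))$, which is finite because
  $y(p)\le y(r)$, and extend $z$ additively. Since $l$ is idempotent and
  $l\oplus v=\max(l,v)$, \eqref{eqn:psi} gives $\max(l,y(t))=\psi(z(t))$ for all
  $t$. For full $t$, the left-hand side is $y(t)$. In particular $z(r)>0$, and we
  can scale $G$ so that $z(r)=1$. By Lemma~\ref{le:concave}, $\psi$ is concave.

  (ii) If $\psi=0$, give all attributes the value $1$. Otherwise $\psi$ increases
  strictly until it reaches its maximum $l'$, and its inverse is a convex
  generator on $[0,l']$. Lemmas~\ref{le:concave} and~\ref{le:transport} yield a
  compatible t-norm $\circ$ with
  $\eta(\psi(x))\circ\eta(\psi(x'))=\eta(\psi(x+x'))$. Put
  $p^{\M}=\eta(\psi(z(p)))$. Then $t^{\M}=\eta(\psi(z(t)))$ for all $t$,
  and~\eqref{eqn:res} applies.
\end{proof}

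\subsection{Theories Which Compare Ratios}\label{ssec:tests}
By~\eqref{eqn:diff}, a theory bounds increments of an unknown concave function
between unknown points. Concavity bounds the function from above by extrapolation
and from below by interpolation. The following construction combines the two
bounds.

A \emph{test} consists of terms $A,B,C,D$ and a number $\theta\in(-1,1]$ such
that $B$ and $D$ are full, $A$ divides $B$, and $C$ divides $D$. Consider a
sequence of $m\ge1$ tests $\langle A_j,B_j,C_j,D_j,\theta_j\rangle$. For a
weighting $z$, put
\begin{align*}
  h_j(z)=\frac{z(A_j)}{z(B_j)}-\frac{z(C_j)}{z(D_j)}-\theta_j,
  \qquad H(z)=\sum_{j=1}^m h_j(z)^+.
\end{align*}
The function $H$ is continuous on a compact set and $0\le H<2m$. We call $z$
\emph{admissible} if
\begin{gather}
  z(D_1)\le z(B_1)\le z(D_2)\le z(B_2)\le\cdots\le z(D_m)\le z(B_m),
  \label{eqn:ord}\\
  h_j(z)\le\Bigl(1-\frac{z(C_j)}{z(D_j)}\Bigr)\Bigl(1-\frac{z(D_j)}{z(B_j)}\Bigr)
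  \quad\text{for all } j. \label{eqn:room}
\end{gather}
Given~\eqref{eqn:ord}, condition~\eqref{eqn:room} holds for each $j$ with
$h_j(z)\le0$.

Define terms $t_0,\ldots,t_{3m}$ by
\begin{align*}
  t_0=\top,\quad t_{3j-2}=t_{3j-3}D_j,\quad
  t_{3j-1}=t_{3j-2}D_j,\quad t_{3j}=t_{3j-1}B_j.
\end{align*}
Let $c>0$ be a real number with $3mc\le\Lambda$. The \emph{theory of the tests
with unit $c$} is the least $\Sigma$ such that
\begin{align}
  \Sigma(t_{i-1}\ineq t_i)&\ge\eta(c) &&(1\le i\le3m), \label{eqn:step}\\
  \Sigma(t_{3j-2}C_j\ineq t_{3j-1}A_j)&\ge\eta(c(1+\theta_j)) &&(1\le j\le m).
  \label{eqn:short}
\end{align}
The formulas in~\eqref{eqn:step} are called \emph{steps} and those
in~\eqref{eqn:short} \emph{shortcuts}. If all $\theta_j$ are $0$, then $\eta(c)$
is the only non-zero value of $\Sigma$.

\begin{lemma}\label{le:main}
  For the theory $\Sigma$ of the tests with unit $c$, we have
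  \begin{align}
    \std{\top\ineq t_{3m}}&\ge\eta\bigl(c(3m-\min H)\bigr), \label{eqn:lower}\\
    \std{\top\ineq t_{3m}}&\le\eta\bigl(c(3m-H(z))\bigr)
    \quad\text{for every admissible } z. \label{eqn:upper}
  \end{align}
\end{lemma}
\begin{proof}
  When $z$ and $j$ are fixed, we write $i=3j-3$, $d=z(D_j)$, $b=z(B_j)$,
  $\alpha=z(A_j)/b$, and $\gamma=z(C_j)/d$. Note that $\alpha,\gamma\in[0,1]$.

  Let $\M$ be a standard model of $\Sigma$. The first step gives
  $r^{\M}\ge t_1^{\M}\ge\eta(c)>e$. Take $y$, $z$, and $\psi$ from
  Lemma~\ref{le:repr}\,(i) and write $y_n=y(t_n)$. By~\eqref{eqn:diff},
  $y_n-y_{n-1}\le c$ for all $n$. The terms $t_n$ with $n\ge1$ are full, and
  $y_0=0\le\psi(0)$. Hence concavity of $\psi$ gives, for each $j$,
  \begin{align*}
    y(t_{i+1}C_j)&\le y_{i+1}+\gamma(y_{i+1}-y_i)\le y_{i+1}+\gamma c,\\
    y(t_{i+2}A_j)&\ge(1-\alpha)y_{i+2}+\alpha y_{i+3}\ge y_{i+3}-(1-\alpha)c.
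  \end{align*}
  The $j$th shortcut gives $y(t_{i+2}A_j)\le y(t_{i+1}C_j)+c(1+\theta_j)$.
  Together,
  \begin{align*}
    y_{i+3}\le y_{i+1}+c(2-\alpha+\gamma+\theta_j)\le y_i+c(3-h_j(z)).
  \end{align*}
  Since also $y_{i+3}\le y_i+3c$, we may replace $h_j(z)$ by $h_j(z)^+$. Summing
  over $j$, we get $y_{3m}\le c(3m-H(z))$. As
  $\val{\top\ineq t_{3m}}{\M}=t_{3m}^{\M}\ge g^{-1}(y_{3m})$, this
  proves~\eqref{eqn:lower}.

  Now let $z$ be admissible and put $x_n=z(t_n)$. For each $j$,
  \eqref{eqn:room} allows us to choose $\sigma\in[0,(1-\gamma)d]$ with
  $\sigma(1/d-1/b)=h_j(z)^+$. Let $\psi$ be the continuous function with
  $\psi(0)=0$ which has, for each $j$, slope $c/d$ on $[x_i,x_{i+2}-\sigma]$ and
  slope $c/b$ on $[x_{i+2}-\sigma,x_{i+3}]$, and which is constant after
  $x_{3m}$. By~\eqref{eqn:ord}, it is concave. Its increments over the three
  steps of the $j$th test are $c$, $c(1-h_j(z)^+)$, and $c$. Its increment over
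  the shortcut, i.e., over $[x_{i+1}+\gamma d,\,x_{i+2}+\alpha b]$, is
  \begin{align*}
    c\bigl(1-\gamma+\alpha-h_j(z)^+\bigr)\le c(1+\theta_j).
  \end{align*}
  Finally, $\psi(x_{3m})=c(3m-H(z))\le\Lambda$. So $\M(z,\psi)$ is a model of
  $\Sigma$ witnessing~\eqref{eqn:upper}.
\end{proof}

\begin{example}\label{ex:sqrt}
  Let $Y=\{p,q\}$ and take the tests $\langle q^2,p^4q^2,\top,pq,0\rangle$ and
  $\langle p^6,p^6q^6,\top,p^3q^3,0\rangle$. Their theory assigns $\eta(c)$ to
  the six steps of the chain
  \begin{align*}
    \top\ineq pq\ineq p^2q^2\ineq p^6q^4\ineq p^9q^7
    \ineq p^{12}q^{10}\ineq p^{18}q^{16}
  \end{align*}
  and to the shortcuts $pq\ineq p^2q^4$ and $p^9q^7\ineq p^{18}q^{10}$. For
  $\xi=z(q)$, we have $H=\xi/(2-\xi)+(1-\xi)$. The minimum is attained at
  $\xi=2-\sqrt2$, where $h_1=h_2=\sqrt2-1$. This weighting is admissible, since
  \eqref{eqn:ord} reads $1\le2\sqrt2\le3\le6$ and both bounds in~\eqref{eqn:room}
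  are at least $1/2$. Therefore,
  \begin{align*}
    \std{\top\ineq p^{18}q^{16}}=\eta\bigl(c(8-2\sqrt2)\bigr).
  \end{align*}
  For the \Luk\ t-norm and $c=1/6$, eight formulas of degree $5/6$ thus entail a
  formula to the degree $(\sqrt2-1)/3$. For the product t-norm and $c=1$, eight
  formulas of degree $1/2$ entail it to the degree $2^{2\sqrt2-8}$, which is
  transcendental by the Gelfond--Schneider theorem.
\end{example}

\section{Incompleteness of Systems of Bounded Arity}\label{sec:arity}
In this section, we determine for which $\LL$ there is a standard complete system
of bounded arity. For the negative part, we find $2k+1$ standard structures such
that every formula either has the same degree in all of them or has its least
degree in at most two. We then give a theory which narrowly excludes all of these
structures, although no $k$ of its provable consequences do.

Let $\otimes\ne\min$, $Y=\{p,q\}$, and $k\ge1$. Put $m=2k+2$ and $c=1/(3m)$.
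Choose an integer $n\ge6$ so large that $n^2>60mn'+3$, where $n'=n+2k$. We
identify a weighting $z$ with the number $\xi=z(q)$ and let $z_\nu$ be the
weighting given by
\begin{align*}
  \xi_\nu=\frac12-\frac{3}{2\nu^2} \qquad(\nu=n,\ldots,n').
\end{align*}
We first specify the terms of $m$ tests and choose the numbers $\theta_j$ later.
The first $2k$ tests have, for $\nu=n,\ldots,n'-1$ in this order,
\begin{align}
  A=q^{3(\nu+2)},\quad B=(pq^2)^{2\nu},\quad
  C=q^{2(\nu+1)},\quad D=r^{3(\nu-1)}. \label{eqn:bump}
\end{align}
The divisibility conditions hold because $\nu\ge6$. The last two tests have
$B=D=r^{3n'}$ and $C=\top$, with $A=p$ in one and $A=q$ in the other. Put
\begin{align*}
  u_j(\xi)=\frac{z(A_j)}{z(B_j)}-\frac{z(C_j)}{z(D_j)},
  \qquad \bar u_j=\max_{n\le\nu\le n'}u_j(\xi_\nu)\in(-1,1].
\end{align*}

\begin{lemma}\label{le:cover}
  Each $z_\nu$ satisfies~\eqref{eqn:ord}. No $u_j$ is constant on
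  $\{\xi_n,\ldots,\xi_{n'}\}$. For each $\xi\in[0,1]$, there is $j$ such that
  $u_j(\xi)\ge\bar u_j$.
\end{lemma}
\begin{proof}
  For the terms~\eqref{eqn:bump} and $n\le\mu\le n'$, we have $z_\mu(D)=3(\nu-1)$
  and $z_\mu(B)=3\nu(1-1/\mu^2)$. The latter lies in $[3(\nu-1),3\nu]$ because
  $\nu\le n^2\le\mu^2$. This gives~\eqref{eqn:ord}. The function belonging
  to~\eqref{eqn:bump} is
  \begin{align*}
    u(\xi)=\frac{3(\nu+2)\,\xi}{2\nu(1+\xi)}-\frac{2(\nu+1)\,\xi}{3(\nu-1)}.
  \end{align*}
  It is strictly concave, and for $\xi\ne\xi'$ we have $u(\xi)=u(\xi')$ iff
  \begin{align*}
    (1+\xi)(1+\xi')=\frac{9(\nu-1)(\nu+2)}{4\nu(\nu+1)}.
  \end{align*}
  Since $1+\xi_\nu=\frac32(1-1/\nu^2)$, this holds for $\xi_\nu$ and
  $\xi_{\nu+1}$. Hence $u\ge u(\xi_\nu)$ on $[\xi_\nu,\xi_{\nu+1}]$ and
  $u<u(\xi_\nu)$ outside this interval. So $u$ is not constant on our
  $2k+1\ge3$ points, and its maximum over them is $u(\xi_\nu)$. The last two
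  functions, $(1-\xi)/(3n')$ and $\xi/(3n')$, are strictly monotone and take care
  of $[0,\xi_n]$ and $[\xi_{n'},1]$, respectively.
\end{proof}

Let $\psi_\nu$ be the function which satisfies $\psi_\nu(z_\nu(t_i))=ic$ for
$0\le i\le3m$, is linear between these points, and is constant after the last
one. It is concave by~\eqref{eqn:ord}. For a formula $\varphi$ of the form
$t\ineq t'$, put
\begin{align*}
  \delta_\varphi(\nu)=\bigl(\psi_\nu(z_\nu(t'))-\psi_\nu(z_\nu(t))\bigr)^+
  \qquad(\nu=n,\ldots,n').
\end{align*}
We call $\varphi$ \emph{flat} if $\delta_\varphi$ is constant.

\begin{lemma}\label{le:two}
  There are only finitely many functions $\delta_\varphi$. If $\varphi$ is not
  flat, then $\delta_\varphi$ attains its maximum for at most two values of
  $\nu$.
\end{lemma}
\begin{proof}
  The exponents in $t_{3m}$ are at most $\ell=10mn'$. Thus for any term $t$ and
  any $i$, we have $z(t)-z(t_i)=\kappa(1-\xi)+\kappa'\xi$ with integers
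  $\kappa,\kappa'\ge-\ell$. Suppose that this function is not identically zero
  and has a root $\xi\in(0,1/2)$. Then $\kappa$ and $\kappa'$ have opposite signs
  and $|\kappa|<|\kappa'|$, so $|\kappa|\le\ell$. Using $n^2>6\ell+3$, we get
  \begin{align*}
    \xi=\frac{|\kappa|}{|\kappa|+|\kappa'|}\le\frac{\ell}{2\ell+1}
    =\frac12-\frac{1}{4\ell+2}<\xi_n.
  \end{align*}
  Consequently, the sign of $z_\nu(t)-z_\nu(t_i)$ does not depend on $\nu$. So
  either $\psi_\nu(z_\nu(t))=3mc$ for all $\nu$, or there is one $i$ such that
  \begin{align*}
    \psi_\nu(z_\nu(t))
    =c\,\Bigl(i+\frac{z_\nu(t)-z_\nu(t_i)}{z_\nu(t_{i+1})-z_\nu(t_i)}\Bigr)
    \quad\text{for all } \nu.
  \end{align*}
  Since $z_\nu(p),z_\nu(q)\ge1/4$, the first case applies to all but finitely
  many monomials, which proves the first claim. In both cases,
  $\psi_\nu(z_\nu(t))$ is a quotient of two affine functions of $\xi_\nu$. Hence
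  $\delta_\varphi(\nu)$ is the positive part of a quotient of polynomials of
  degree at most $2$ in $\xi_\nu$. If $\varphi$ is not flat, the maximum of
  $\delta_\varphi$ is positive and the quotient is not constant, so it takes this
  value at most twice.
\end{proof}

By Lemma~\ref{le:two}, we can choose $\lambda\in(0,1)$ such that, for all
$\varphi$ and $\nu$,
\begin{align}
  \delta_\varphi(\nu)<\max\delta_\varphi \quad\text{implies}\quad
  \delta_\varphi(\nu)\le\lambda\max\delta_\varphi. \label{eqn:gap}
\end{align}
Define $\theta_j$ by $1+\theta_j=\lambda(1+\bar u_j)$, so that
$-1<\theta_j<\bar u_j$. Let $\Sigma$ be the theory of the resulting tests with
unit $c$.

\begin{lemma}\label{le:incompl}
  Every standard sound $k$-ary deductive system satisfies
  \begin{align*}
    \prv{\top\ineq t_{3m}}\le\eta(1)<\std{\top\ineq t_{3m}}.
  \end{align*}
\end{lemma}
\begin{proof}
  By Lemma~\ref{le:cover} and $\theta_j<\bar u_j$, the function $H$ is positive
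  everywhere. Since $3mc=1$, the strict inequality follows
  from~\eqref{eqn:lower}.

  Put $\M_\nu=\M(z_\nu,\psi_\nu)$ and $\M'_\nu=\M(z_\nu,\lambda\psi_\nu)$. A
  formula $\varphi$ has the degree $\eta(\delta_\varphi(\nu))$ in $\M_\nu$ and
  $\eta(\lambda\delta_\varphi(\nu))$ in $\M'_\nu$. For a step,
  $\delta_\varphi(\nu)=c$. For the $j$th shortcut,
  $\delta_\varphi(\nu)=c(1+u_j(\xi_\nu))$. Therefore, each $\M'_\nu$ is a model
  of $\Sigma$, and no shortcut is flat.

  Say that a pair $\langle\varphi,a\rangle$ \emph{excludes} $\nu$ if
  $a>\val{\varphi}{\M_\nu}$. Let $\langle\varphi,a\rangle$ be provable from
  $\Sigma$. Soundness, applied to the models $\M'_\nu$, gives
  $a\le\eta(\lambda\max\delta_\varphi)$. By~\eqref{eqn:gap}, the pair can exclude
  only those $\nu$ at which $\delta_\varphi$ is maximal. So if $\varphi$ is not
  flat, the pair excludes at most two indices.

  We show by induction on the length of its proof that a provable pair
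  $\langle\varphi,a\rangle$ with flat $\varphi$ excludes no index. If
  $a=\Sigma(\varphi)$, then either $a=0$, or $\varphi$ is a step and $a=\eta(c)$.
  If $a=\mathit{Ax}(\varphi)$, we use soundness for the empty theory. Suppose the
  pair is inferred by $\langle R_1,R_2\rangle$ from
  $\langle\varphi_1,a_1\rangle,\ldots,\langle\varphi_s,a_s\rangle$, where
  $s\le k$. By the previous paragraph and the induction hypothesis, the premises
  together exclude at most $2k$ of the $2k+1$ indices. Take $\nu$ which none of
  them excludes. The structure $\M_\nu$ is a model of the finite theory which
  assigns $\val{\varphi_i}{\M_\nu}$ to each $\varphi_i$. Monotonicity of $R_2$
  and soundness for this theory yield
  \begin{align*}
    a\le R_2\bigl(\val{\varphi_1}{\M_\nu},\ldots,\val{\varphi_s}{\M_\nu}\bigr)
    \le\val{\varphi}{\M_\nu}.
  \end{align*}
  As $\varphi$ is flat, the right-hand side is the same for all indices, and the
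  induction is complete. Finally, $\top\ineq t_{3m}$ is flat and has the degree
  $\eta(1)$ in each $\M_\nu$.
\end{proof}

We can now state the main result.

\begin{theorem}[bounded arity]\label{th:arity}
  Let $\LL$ be given by a continuous t-norm $\otimes$ and let $|Y|\ge2$. A
  standard complete deductive system which is $k$-ary for some $k$ exists iff
  $\otimes=\min$.
\end{theorem}
\begin{proof}
  For $\otimes\ne\min$ and $|Y|=2$, apply Lemma~\ref{le:incompl}. For larger $Y$,
  keep $\Sigma$ and give the additional attributes the value $1$ in $\M_\nu$ and
  $\M'_\nu$. The standard degree of $\top\ineq t_{3m}$ does not change. In these
  structures, each formula has the same degree as the formula obtained by
  deleting the additional attributes, so the proof of Lemma~\ref{le:incompl}
  applies as it stands.

  Let $\otimes=\min$. Then ${\circ}=\min$ in each standard structure, and hence
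  $\mathcal{D}$ extended by the axioms $t\ineq tt$ is standard sound. In this
  system, $\prv{t\ineq ss'}=\min(\prv{t\ineq s},\prv{t\ineq s'})$. Given any
  $\Sigma$ and $t$, put $p^{\M}=\prv{t\ineq p}$ for all $p\in Y$. Then
  $s^{\M}=\prv{t\ineq s}$ for all terms $s$, and $\M$ is a model of $\Sigma$
  owing to $\mathrm{Tra}$. Since $t^{\M}=1$, we get
  $\val{t\ineq t'}{\M}=\prv{t\ineq t'}$, proving completeness.
\end{proof}

For the \Luk\ t-norm, neither the second attribute nor the bound on the arity can
be dropped from Theorem~\ref{th:arity}.

\begin{remark}
  (a) Let $Y=\{p\}$ and extend $\mathcal{D}$ by the binary rule
  \begin{align*}
    \frac{\langle p^i\ineq t,a\rangle,\ \langle p^{i+2}\ineq t,b\rangle}
         {\langle p^{i+1}\ineq t,(a+b)/2\rangle}.
  \end{align*}
  By~\eqref{eqn:lip}, the sequence $(p^i)^{\M}$ is convex in every standard $\M$.
  So $\val{p^i\ineq t}{\M}$ is concave in $i$ and the rule is sound. Given
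  $\Sigma$ and $t$, the sequence $V(i)=\prv{p^i\ineq t}$ is non-decreasing,
  concave, and eventually $1$. Let $\psi$ interpolate $V(i)-V(0)$ linearly and
  let $z(p)=1$. In $\M(z,\psi)$, the formula $p^i\ineq p^j$ has the degree
  $V(j)\rightarrow V(i)$. This is at least $\Sigma(p^i\ineq p^j)$ by
  $\mathrm{Tra}$, and it equals $V(i)$ when $p^j=t$. Hence the system is standard
  complete.

  (b) For any $Y$, there is a standard complete system of unbounded arity.
  Whenever $\val{\varphi_i}{\M}\ge b_i$ for $i=1,\ldots,s$ implies
  $\val{\varphi}{\M}\ge b$ in all standard $\M$, take the rule which infers
  $\varphi$ from $\varphi_1,\ldots,\varphi_s$, with $R_2(a_1,\ldots,a_s)$ equal
  to $b$ if $a_i>b_i$ for all $i$, and to $0$ otherwise. These rules are sound
  and preserve non-empty suprema. By the Arzel\`a--Ascoli theorem, the standard
  structures form a compact space on which each $\val{\varphi}{\M}$ is
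  continuous. If $b<\std{\varphi}$, then the closed conditions
  $\val{\varphi}{\M}\le b$ and $\val{\varphi'}{\M}\ge b'$, for all $\varphi'$ and
  $b'<\Sigma(\varphi')$, have no common solution. Finitely many of them already
  have none, and they give a rule which proves $\langle\varphi,b\rangle$.
\end{remark}

\section{Degrees and Complexity of Standard Entailment}\label{sec:deg}
Example~\ref{ex:sqrt} shows that rational theories may have irrational standard
degrees. We now determine, for the \Luk\ t-norm, which degrees occur and how hard
they are to compare with a rational number. Terms in the input of a decision
problem are written out in full, without exponents. Both upper bounds come from
the following lemma.

\begin{lemma}\label{le:etr}
  Let $\otimes$ be the \Luk\ t-norm. From a finite rational theory $\Sigma$ and a
  formula $\varphi$, one can compute in polynomial time an existential formula of
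  the language of ordered fields which defines in $\mathbb{R}$ the set of all
  $\val{\varphi}{\M}$ such that $\M$ is a standard model of $\Sigma$.
\end{lemma}
\begin{proof}
  By Lemma~\ref{le:transport}, a standard structure amounts to a Lipschitz sum
  $\oplus$ on $[0,1]$ together with the values $y(p)=1-p^{\M}$. Consider finitely
  many \emph{nodes} in $[0,1]$, some of them \emph{marked}, with $0$ and $1$
  among the marked ones. Let $G\colon[0,1]\to\mathbb{R}$ be strictly increasing,
  linear between consecutive nodes, and convex between consecutive marked nodes.
  For $v,v'$ between consecutive marked nodes $l<l'$, put
  \begin{align}
    v\oplus_G v'=G^{-1}\bigl(\min(G(v)+G(v')-G(l),\,G(l'))\bigr), \label{eqn:poly}
  \end{align}
  and let $\oplus_G$ be the maximum elsewhere. By Lemma~\ref{le:concave}, this is
  a Lipschitz sum.

  Let $T$ be the set of subterms of $\varphi$ and of the formulas on which
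  $\Sigma$ is non-zero. We claim that any standard structure can be replaced,
  without changing the values $y(t)$ for $t\in T$, by one given by some
  $\oplus_G$ with at most $3|T|+2$ nodes. Let $V=\{y(t);\,t\in T\}$. Mark $0$,
  $1$, the idempotents in $V$, and the endpoints of each component which has an
  element of $V$ in its interior. The nodes are the marked points and the
  elements of $V$. Let $l<l'$ be consecutive marked nodes. If no node lies
  between them, let $G$ be linear on $[l,l']$. Otherwise $[l,l']$ is a component,
  and its generator $G_0$ is convex on $[l,l')$ by Lemma~\ref{le:concave}. Let
  $G-G(l)$ agree with $G_0$ at the nodes in $[l,l']$. If $G_0(l')=\infty$, use
  instead a finite value large enough to keep $G$ convex and strictly increasing;
  in that case, $v,v'<l'$ implies $v\oplus v'<l'$. It follows that
  $v\oplus_G v'=v\oplus v'$ whenever $v$, $v'$, and $v\oplus v'$ are in $V$,
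  which proves the claim.

  The required formula quantifies over the nodes, the values of $G$ at them, and
  the values $y(t)$ for $t\in T$. Polynomially many variables with values in
  $\{0,1\}$ record the number of nodes, the marking, and the node equal to each
  $y(t)$. Convexity is one quadratic inequality for each unmarked node. The
  equations $y(\top)=0$ and $y(st)=y(s)\oplus_G y(t)$, the conditions imposed by
  $\Sigma$, and the value of $\varphi$ are expressed by Boolean combinations of
  polynomially many linear conditions.
\end{proof}

\subsection{Algebraic Degrees}
By Lemma~\ref{le:main}, realizing a number as a degree amounts to writing it in
terms of the minimum of a sum of ratios. We do so using partial fractions.

\begin{lemma}\label{le:alg}
  Let $Y=\{p,q\}$ and let $\beta\in(0,1)$ be algebraic. There are a sequence of
  $m$ tests with all $\theta_j=0$ and a rational $c>0$ such that $3mc\le1$, every
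  weighting is admissible, and $c(3m-\min H)=\beta$.
\end{lemma}
\begin{proof}
  Let $P\in\mathbb{Q}[X]$ be the minimal polynomial of $\beta$ and put
  $m=3\deg P$. Since $P'(\beta)\ne0$, there is $S\in\mathbb{Q}[X]$ with
  $S(\beta)P'(\beta)=1$. For a large integer $K$, the polynomial $F=X-PS-KP^2$
  satisfies $F(\beta)=\beta$, $F'(\beta)=0$, and $F''(\beta)<0$. Put
  $\Pi=(X+1)\cdots(X+m)$ and let $Q$ be the remainder of $F\Pi$ modulo $P^3$. As
  $\deg Q<m$, there are rationals $a_j$ such that
  \begin{align*}
    R(X)=\frac{Q(X)}{\Pi(X)}=\sum_{j=1}^m\frac{a_j}{X+j}.
  \end{align*}
  The difference $R-F$ vanishes at $\beta$ to order at least $3$. Hence $R$ has a
  local maximum at $\beta$ with the value $\beta$.

  Take rationals $0<x_0<\beta<x_1$ and put $x=x_0z(p)+x_1z(q)$, which ranges over
  $[x_0,x_1]$ as $z$ ranges over the weightings. Define
  \begin{align*}
    b_j=\max\Bigl(\frac{a_j}{x_0+j},\frac{a_j}{x_1+j}\Bigr),\quad
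    c=\frac{1}{3m}\sum_{j=1}^m b_j,\quad
    u_j(z)=\frac1c\Bigl(b_j-\frac{a_j}{x+j}\Bigr).
  \end{align*}
  As $x_0$ and $x_1$ tend to $\beta$, the number $3mc$ tends to $\beta$ and each
  $u_j$ tends to $0$ uniformly. We can thus fix $x_0$ and $x_1$ so that
  $0<3mc\le1$, $0\le u_j\le1/2$, and the maximum of $R$ on $[x_0,x_1]$ is
  $\beta$.

  Using $z(p)+z(q)=1$, write the numerator and the denominator of
  $u_j=(b_j(x+j)-a_j)/(c(x+j))$ as linear forms in $z(p)$ and $z(q)$ with
  rational coefficients. The coefficients of the denominator are positive. Since
  $0\le u_j\le1$ at $z(p)=1$ and at $z(q)=1$, each coefficient of the numerator
  lies between $0$ and the corresponding coefficient of the denominator. After
  multiplying both forms by a suitable positive integer, we get
  $u_j(z)=z(A_j)/z(B_j)$, where $B_j$ is full and $A_j$ divides $B_j$.

  Put $C_j=\top$, so that $h_j=u_j$. Raising $A_j$ and $B_j$ to a common power
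  does not change $h_j$. For $j=1,\ldots,m$ in turn, choose $D_j$ as a power of
  $r$ so large that $z(B_{j-1})\le z(D_j)$ for all $z$ (take $D_1=r$). Then raise
  $A_j$ and $B_j$ to a power so large that $2z(D_j)\le z(B_j)$ for all $z$. Now
  every weighting satisfies~\eqref{eqn:ord} and~\eqref{eqn:room}, and
  $c(3m-H(z))=R(x)$.
\end{proof}

\begin{theorem}[degrees]\label{th:alg}
  Let $\otimes$ be the \Luk\ t-norm and let $|Y|\ge2$. A number in $[0,1]$ equals
  $\std{\varphi}$ for some formula $\varphi$ and some finite rational theory
  $\Sigma$ iff it is algebraic. Moreover, $\Sigma$ can be chosen to involve at
  most two attributes and at most one non-zero degree.
\end{theorem}
\begin{proof}
  The set in Lemma~\ref{le:etr} is non-empty, since giving all attributes the
  value $1$ yields a model. By Tarski's quantifier elimination, it is a finite
  union of intervals with algebraic endpoints, so its infimum is algebraic.
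  Conversely, Lemmas~\ref{le:main} and~\ref{le:alg} realize $1-\beta$ for each
  algebraic $\beta\in(0,1)$, and unused attributes do not affect the degree. The
  empty theory entails $\top\ineq p$ to degree $0$ and $p\ineq p$ to degree $1$.
\end{proof}

\subsection{Computational Complexity}
Recall that $\exists\mathbb{R}$ is the class of problems which reduce in
polynomial time to the existential theory of the reals, and that
$\forall\mathbb{R}$ consists of their complements, see~\cite{SCM}. The following
\emph{realizability problem} is $\exists\mathbb{R}$-complete~\cite{Mnev,Shor},
see also~\cite[Section~4]{Mat}: given $n$ and a non-zero orientation for each
triple of distinct indices in $\{1,\ldots,n\}$, decide whether there are $n$
points in the plane whose triples have these orientations.

\begin{lemma}\label{le:hard}
  From an instance of the realizability problem, one can compute in polynomial
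  time a set $Y$ and a sequence of $m$ tests with all $\theta_j=0$ such that the
  following holds. If the instance is realizable, then $H(z)<1/(2m^2)$ for some
  admissible $z$. Otherwise, $\min H\ge1/(2m^2)$.
\end{lemma}
\begin{proof}
  Let $x_1,\ldots,x_{2n}$ be the coordinates of the points. After expanding the
  determinant, each prescribed orientation takes the form
  \begin{align}
    \textstyle\sum_{(i,k)\in J}x_ix_k<\sum_{(i,k)\in I}x_ix_k \label{eqn:orient}
  \end{align}
  for disjoint three-element sets $I$ and $J$. Let $Y$ consist of $p_0$, $q_0$,
  and all $p_i$ and $q_{ik}$ with $1\le i,k\le2n$. Consider the following
  conditions on a weighting, the first two for all $i,k$ and the third for each
  inequality~\eqref{eqn:orient}:
  \begin{align}
    z(q_{ik})-z(p_i)z(p_k)&\le0, \label{eqn:c1}\\
    z(p_i)z(p_k)-z(q_{ik})&\le0, \label{eqn:c2}\\
    \textstyle z(q_0)+\sum_{J}z(q_{ik})-\sum_{I}z(q_{ik})&\le0. \label{eqn:c3}
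  \end{align}
  Number them $1,\ldots,m-1$ and let $E_j(z)$ be the left-hand side of the $j$th
  condition. According to the form of this condition, the $j$th test is as
  follows.
  \begin{align*}
    \renewcommand{\arraystretch}{1.4}
    \begin{array}{c|cccc|c}
      & A_j & B_j & C_j & D_j & h_j \\ \hline
      \eqref{eqn:c1} & p_i^jq_{ik} & r^{j^2}p_k^j & p_i^j & r^{j^2}
        & E_j/z(B_j) \\
      \eqref{eqn:c2} & p_i^{j+1} & r^{j^2+j} & p_i^jq_{ik} & r^{j^2}p_k^j
        & E_j/z(D_j) \\
      \eqref{eqn:c3} & q_0\prod_Jq_{ik} & r^{j^2} & \prod_Iq_{ik} & r^{j^2}
        & E_j/j^2
    \end{array}
  \end{align*}
  The first two entries of the last column follow from
  \begin{align*}
    \frac{jz(p_i)+z(q_{ik})}{j^2+jz(p_k)}-\frac{z(p_i)}{j}
    =\frac{z(q_{ik})-z(p_i)z(p_k)}{j^2+jz(p_k)}.
  \end{align*}
  In the last test, $A_m$ is the product of all attributes other than $q_0$,
  $B_m=r^{2m^2}$, $C_m=\top$, and $D_m=r^{m^2}$. Thus
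  $h_m(z)=(1-z(q_0))/(2m^2)$. For $j<m$, we have
  $j^2\le z(D_j)\le z(B_j)\le j^2+j$. So every weighting
  satisfies~\eqref{eqn:ord}, and $E_j\le m^2h_j^+$. All terms have polynomial
  length.

  Suppose the instance is realizable. By translating and shrinking a realization,
  we make all $x_i$ positive and as small as we wish. Put $z(p_i)=x_i$ and
  $z(q_{ik})=x_ix_k$, take $z(q_0)>0$ small enough for~\eqref{eqn:c3}, and give
  the remaining weight to $p_0$. Then $h_j(z)\le0$ for $j<m$ and $h_m(z)\le1/2$.
  So $z$ is admissible and $H(z)=h_m(z)<1/(2m^2)$.

  Suppose the instance is not realizable, and let $z$ be any weighting. The
  numbers $x_i=z(p_i)$ violate some inequality~\eqref{eqn:orient}. Add the
  left-hand sides of the corresponding condition~\eqref{eqn:c3}, of the
  conditions~\eqref{eqn:c1} for $(i,k)\in I$, and of the
  conditions~\eqref{eqn:c2} for $(i,k)\in J$. The sum is
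  $z(q_0)+\sum_Jx_ix_k-\sum_Ix_ix_k\ge z(q_0)$. Therefore,
  \begin{align*}
    H(z)\ge\frac{z(q_0)}{m^2}+\frac{1-z(q_0)}{2m^2}\ge\frac{1}{2m^2},
  \end{align*}
  as required.
\end{proof}

\begin{theorem}[complexity]\label{th:complexity}
  Consider the problem of deciding whether $\std{\varphi}\ge b$, given a set $Y$
  of attributes, a finite rational theory $\Sigma$, a formula $\varphi$, and a
  rational $b$. The problem is $\forall\mathbb{R}$-complete for the \Luk\ t-norm
  and $\forall\mathbb{R}$-hard for the product t-norm. In both cases, hardness
  holds for theories with a single non-zero degree.
\end{theorem}
\begin{proof}
  We have $\std{\varphi}<b$ iff $\val{\varphi}{\M}<b$ for some standard model
  $\M$ of $\Sigma$. For the \Luk\ t-norm, Lemma~\ref{le:etr} therefore gives
  membership in $\forall\mathbb{R}$.

  For hardness, let $\Sigma$ be the theory with unit $c$ of the tests from
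  Lemma~\ref{le:hard}. Let $\varphi$ be $\top\ineq t_{3m}$ and put
  $b=\eta\bigl(c(3m-1/(2m^2))\bigr)$. By Lemma~\ref{le:main},
  $\std{\varphi}\ge b$ iff the instance is not realizable. Take $c=1/(3m)$ for
  the \Luk\ t-norm and $c=2m^2$ for the product t-norm. In both cases, $\eta(c)$
  and $b$ are rationals with polynomially many binary digits.
\end{proof}

\subsubsection*{Conclusions}
For two or more attributes and any continuous t-norm other than the minimum, the
completeness theorem for general attribute implications cannot be strengthened to
standard completeness by any choice of rules of bounded arity. For the \Luk\
t-norm, finite rational theories realize every algebraic number in $[0,1]$ as a
standard degree, and standard entailment is $\forall\mathbb{R}$-complete. The
first result concerns systems whose formulas are attribute implications; it does
not cover calculi with additional connectives or with hypersequents. For the
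product t-norm, we have proved only the lower bound on complexity, and we leave
decidability open.

\end{document}
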